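# Limits on improving proportional vaccine allocation in metapopulation disease models

Claude

*Autonomous unpublished manuscript*

## Abstract

Keithley, Choudhuri, Adhikari and Pemmaraju studied MaxCasesAverted, the problem of dividing a vaccine stockpile among counties linked by commuting. They proved it hard to approximate using instances with vanishing vaccine coverage. We ask what an efficient algorithm can guarantee when the stockpile covers a fixed fraction $\rho$ of the population.

Suppose that local reproduction numbers are at most $R>1$, that cases are counted in a given time window, and that a force of infection $q$ exposes a fraction $1-e^{-q}$ of the susceptibles. For outbreaks with many cases per initial infection and small vaccine bundles, we show that the approximability threshold is exactly

$$\theta(\rho,R)=1-(1-\rho)\,\frac{Z((1-\rho)R)}{Z(R)},$$

where $Z$ is the Kermack–McKendrick final size. Allocating in proportion to population attains this ratio, up to an arbitrarily small error, on every mobility graph. Any larger ratio is NP-hard, even on sparse graphs with equal contact rates.

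For the linear update used by Keithley et al., we prove upper and lower bounds that meet as the time step shrinks. If the epidemic runs to extinction, the guarantee still holds. For the exponential update, the Almost-Exponential Time Hypothesis then rules out any ratio above $\rho R/(R-1)$.

## Author summary

Giving every county the same vaccine coverage requires no mobility data and no optimization. In a standard deterministic model of a large outbreak, we show that this policy prevents essentially at least the share of cases that it would prevent in one well-mixed population with the highest local contact rate. We also show that, unless P = NP, no efficient algorithm can promise more within a planning window. This remains true when some allocation would prevent almost every case in that window.

## Introduction

Keithley et al. [1] formulate vaccine allocation in an SEIR metapopulation model as a maximization problem on the integer lattice. They prove an inverse-polynomial hardness of approximation, assuming that satisfiability has no randomized subexponential algorithm. They then bound the performance of greedy algorithms in terms of submodularity ratios, which they estimate by sampling.

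Their reduction uses perfect infectivity and a stockpile that covers a vanishing share of the population. Their experiments use moderate infectivity and coverage between 10% and 60%. In those experiments the Population baseline, which allocates in proportion to county size, does unexpectedly well. The authors conjecture that the problem is harder, and the baselines unreliable, on sparse mobility graphs. This leaves open what can be guaranteed for a fixed disease at a fixed coverage.

Our results are as follows. We state them here for the exponential update $1-e^{-q}$ and for major outbreaks (Definition 1).

**i)** Population has approximation ratio $\theta(\rho,R)-\varepsilon$ for every mobility graph, every placement of the initial infections and every time window (Theorem 12).

**ii)** When the window is part of the input and $(1-\rho)R>1$, it is NP-hard to tell whether a $1-\varepsilon$ fraction of cases can be averted or at most a $\theta(\rho,R)+\varepsilon$ fraction (Theorem 6). Sparse graphs already attain this worst case.

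**iii)** Under the Almost-Exponential Time Hypothesis, no ratio above $\rho R/(R-1)$ is achievable in polynomial time when the epidemic runs to extinction (Theorem 11).

Each result has a version for the linear update of [1], with an explicit correction. We also show that MaxPeaksReduced is NP-hard to approximate within $\rho+\varepsilon$ for large $R$. With the exponential update and single-dose bundles, the UnitGreedy algorithm of [1] has ratio $\rho$ whatever the submodularity ratio.

The closest earlier guarantee that we know is due to Delmas, Dronnier and Zitt [2]. They prove that the endemic level of an SIS model is sub-homogeneous in the unvaccinated fraction, which is the equilibrium analogue of the ratio $\rho$. That uniform coverage $1-1/R$ gives herd immunity is classical. Our guarantee is the sharp curve joining these two facts, and it holds at every finite time. Duijzer et al. [3] show how unequal allocations can exploit the convexity of the herd effect. Feng et al. [4] measure the gain from optimization numerically.

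Hardness results for immunizing individual vertices of a graph appear in [5,6]. Our first reduction adapts the encoding of vertex cover as a length-bounded cut [7], and our second uses two-point sampling [8]. We know of no earlier matching bounds in terms of coverage and reproduction number.

## Materials and methods

### Background

Let $\phi(y)=1-e^{-y}$. On $[0,\infty)$ this function is increasing, concave and 1-Lipschitz.

The *final size* $Z(y)$ is the largest solution of $z=\phi(yz)$ [9]. It is continuous and nondecreasing, is positive exactly when $y>1$, and tends to 1 as $y\to\infty$. Iterating $z\mapsto\phi(yz)$ from any positive starting value converges to $Z(y)$.

### The SEIR metapopulation model

There are $K$ counties, with populations $n_i$ summing to $N$. Each day $w_{il}$ residents of county $i$ are at the place of county $l$, where $w_{ii}=n_i-\sum_{l\ne i}w_{il}\ge0$. Place $l$ holds $\hat n_l=\sum_iw_{il}$ people, and empty places are ignored. We rescale the infectivity $\lambda$ so that the contact multipliers satisfy $0\le r_l\le1$.

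The force of infection of [1] is

$$q_i^t=\lambda\sum_l\frac{w_{il}}{n_i}\,\frac{r_l}{\hat n_l}\sum_jw_{jl}\frac{I_j^t}{n_j}.$$

With $\eta,\delta\in(0,1]$ and $E_i^0=0$, the dynamics are

$$S_i^{t+1}=(1-\psi(q_i^t))S_i^t,\qquad E_i^{t+1}=(1-\eta)E_i^t+\psi(q_i^t)S_i^t,\qquad I_i^{t+1}=(1-\delta)I_i^t+\eta E_i^t.$$

We treat two update rules together.

- The *exponential rule* is $\psi=\phi$, as in [10]. For it we set $\kappa=1$.
- The *linear rule* is $\psi(q)=q$, as in [1]. For it we assume $\lambda<1$ and set $\kappa=-\ln(1-\lambda)/\lambda=1+O(\lambda)$.

A *disease* consists of a rule and positive rational values of $\lambda,\eta,\delta$. We put $R=\lambda/\delta$.

### Problem formulations

An allocation $\mathbf x\in\mathbb Z_+^K$ of bundles of $\Delta$ doses sets $S_i^0=\max(0,n_i-I_i^0-\Delta x_i)$. It is feasible if $\|\mathbf x\|_1\le D$. The *coverage* is $D\Delta/N$.

Let $J=\sum_iI_i^0\ge1$. Let $f(\mathbf x)$ be the number of people who are infectious or recovered at time $T$, where $T=\infty$ denotes the limit.

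MaxCasesAverted maximizes $g(\mathbf x)=f(\mathbf 0)-f(\mathbf x)$, so its optimum satisfies $OPT\le f(\mathbf 0)-J$. MaxPeaksReduced maximizes $P(\mathbf 0)-P(\mathbf x)$, where $P(\mathbf x)=\sum_i\max_{t\le T}I_i^t$.

**Definition 1.** *An instance is $Q$-major if $f(\mathbf 0)-J\ge QJ$ and $N\ge QK\Delta$.*

For $R>1$ and $0<\rho<1$, define

$$\theta^-=1-(1-\rho)\frac{Z(\kappa(1-\rho)R)}{Z(R)},\qquad \theta^+=1-(1-\rho)\frac{Z((1-\rho)R)}{Z(\kappa R)}.$$

Under the exponential rule, both equal $\theta(\rho,R)$.

### Renewal form of the model

We use the classical renewal description of an epidemic [9,10]. Put $s_i=S_i^0/n_i$ and

$$u_i^t=1-\prod_{0\le\tau<t}(1-\psi(q_i^\tau)),\qquad h_i^t=\sum_{0\le\tau<t}q_i^\tau,\qquad A_{ij}=R\sum_lr_l\frac{w_{il}w_{jl}}{n_i\hat n_l}.$$

Thus $u_i^t$ is the probability that a susceptible resident of $i$ has been exposed by time $t$. The rows of $A$ sum to at most $R$. Since $n_iA_{ij}=n_jA_{ji}$, we also have $\sum_in_iA_{ij}\le Rn_j$.

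Let $\pi_m$ be the fraction of a cohort that is infectious $m$ steps after it first appears in $E$. Then $\pi_0=0$, $\pi_1=\eta$ and $\sum_m\pi_m=1/\delta$. Hence $\mu_m=\delta\pi_{m-1}$ is a probability distribution on $m\ge2$.

Arrays such as $u$ and $h$ vanish for $t\le0$. Products and inequalities between arrays are entrywise. Define

$$(\mu*y)^t=\sum_m\mu_my^{t-m},\qquad(\mathcal Ay)_i=\sum_jA_{ij}\,\mu*y_j,\qquad b_i^t=(1-(1-\delta)^t)\sum_jA_{ij}\frac{I_j^0}{n_j}\quad(t\ge1).$$

**Lemma 2.** *For every allocation and every finite $T$,*

$$h=b+\mathcal A(su),\qquad \phi(h)\le u\le\min\{h,\phi(\kappa h)\},\tag{1}$$

$$f=J+\sum_iS_i^0\tilde u_i,\qquad\text{where }\tilde u_i=\sum_{m\ge1}\eta(1-\eta)^{m-1}u_i^{T-m}.\tag{2}$$

**Proof.** The cohort that first appears in $E_j$ at time $\tau$ has size $S_j^0(u_j^\tau-u_j^{\tau-1})$. Therefore

$$I_j^t=(1-\delta)^tI_j^0+S_j^0\sum_m\pi_m\,(u_j^{t-m}-u_j^{t-m-1}).$$

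Substituting this into $q_i^t=\delta\sum_jA_{ij}I_j^t/n_j$ and summing over time gives the identity for $h$.

For $0\le q\le\lambda$, both rules satisfy $\psi(q)\le q$ and $q\le-\ln(1-\psi(q))\le\kappa q$. These give the bounds on $u$. Finally, a fraction $\eta(1-\eta)^{m-1}$ of a cohort becomes infectious after exactly $m$ steps, which gives (2). □

Keeping a single term of (1) gives

$$u_i^1\ge\phi(\delta A_{ij}I_j^0/n_j),\qquad u_i^{t+2}\ge\phi(\delta\eta A_{ij}s_ju_j^t).\tag{3}$$

To account for the first few generations of cases, define arrays $e_0=0$ and $e_{m+1}=\kappa b+\kappa\mathcal Ae_m$. The bound $\sum_in_iA_{ij}\le Rn_j$ gives, for every $t$,

$$\sum_in_i(e_m)_i^t\le B_mJ,\qquad\text{where }B_m=\sum_{j=1}^m(\kappa R)^j.\tag{4}$$

**Lemma 3.** *For a fixed disease and $J=o(N)$, we have $f(\mathbf 0)\le(Z(\kappa R)+o(1))N$, uniformly in $T$.*

**Proof.** Let $\bar z_0=1$ and $\bar z_{m+1}=\phi(\kappa R\bar z_m)$. Clearly $u\le\bar z_0+e_0$. If $u\le\bar z_m+e_m$, then (1) gives

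$$u\le\phi(\kappa R\bar z_m+e_{m+1})\le\bar z_{m+1}+e_{m+1}.$$

By (2) and (4), $f(\mathbf 0)\le\bar z_mN+(1+B_m)J$ for every $m$. Since $\bar z_m\to Z(\kappa R)$, the lemma follows. □

Let $\hat\mu(\Lambda)=\sum_m\mu_m\Lambda^{-m}$. It decreases continuously from 1 to 0 on $[1,\infty)$.

**Lemma 4.** *Let $\Lambda>1$, $R'\hat\mu(\Lambda)>1$ and $z<Z(R')$. There is a constant $c_1$ with the following property. Suppose a nonnegative nondecreasing sequence $y$ satisfies $y\ge\phi(R'\,\mu*y)$ and $y^{t_0}\ge\iota$, where $0<\iota\le1$. Then $y^t\ge z$ for all $t\ge t_0+\log_\Lambda(1/\iota)+c_1$.*

**Proof.** Choose $L$ so large that $\vartheta=R'\sum_{m\le L}\mu_m\Lambda^{-m}$ exceeds 1 and $R''=R'\sum_{m\le L}\mu_m$ satisfies $Z(R'')>z$. Choose $c>0$ such that $\phi(\vartheta v)\ge v$ for $v\in[0,c]$.

We claim that $y^t\ge\underline y^t:=\min(c,\iota\Lambda^{t-t_0-L})$ for all $t\ge t_0$. For $t\le t_0+L$ this follows from monotonicity. For later $t$, induction and the inequality $\underline y^{t-m}\ge\Lambda^{-m}\underline y^t$ give $y^t\ge\phi(\vartheta\underline y^t)\ge\underline y^t$.

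Hence $y^t\ge c$ once $t\ge t_0+L+\log_\Lambda(c/\iota)$ and $t\ge t_0$. Monotonicity also gives $y^{t+L}\ge\phi(R''y^t)$. A constant number of iterations of this map carries $c$ above $z$. □

A suitable $\Lambda$ exists whenever $R'>1$.

### Hardness of MaxCasesAverted and MaxPeaksReduced

We reduce from the following problem.

**Theorem 5** [11]. *There is a constant $\zeta\in(0,1)$ for which the following is NP-hard. Given a graph on $\nu$ vertices with maximum degree 3, a proper colouring with colours $1,2,3$, and $k\le\nu$, distinguish whether the minimum vertex cover has size at most $k$ or at least $k+\zeta\nu$.*

The colouring is not part of the statement in [11]. To obtain it, subdivide every edge twice [12], give the original vertices colour 1, and give the two new vertices on each edge colours 2 and 3. This multiplies the number of vertices by at most 4 and raises the minimum cover by exactly the number of original edges. By taking disjoint copies, we may assume that $\nu$ exceeds any given constant.

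**Theorem 6.** *Fix a disease, a rational $\rho\in(0,1)$ with $(1-\rho)R>1$, and $\varepsilon>0$. There is $\gamma>0$ such that, for every $Q$, it is NP-hard to distinguish the following cases among $Q$-major instances of coverage $\rho$.*

*(a) Some feasible allocation has $g(\mathbf x)\ge(1-\varepsilon)f(\mathbf 0)$.*

*(b) Every allocation of at most $(\rho+\gamma)N$ doses has $g(\mathbf x)\le(\theta^++\varepsilon)f(\mathbf 0)$.*

*The instances have $\Delta=1$, all $r_l=1$, fewer than $2K$ commuting links, $N$ polynomial in $K$, and $T=O(\log K)$. Unless P = NP, no polynomial-time algorithm has a constant ratio greater than $\theta^+$ on such instances.*

**Proof.** In the construction, almost everyone mixes in one hub, so doses given there act like proportional allocation. Infection can reach the hub by two routes. Closing the first uses nearly the whole stockpile. Delaying the second with the remaining doses requires a small vertex cover.

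*Constants.* Define $\Lambda_0>1$ by $R\hat\mu(\Lambda_0)=1$. Choose $1<\Lambda_-<\Lambda_0<\Lambda_+$ with

$$5/\ln\Lambda_-<6/\ln\Lambda_+.\tag{5}$$

Next choose a small $\xi>0$ such that $1/\xi$ is a multiple of the denominator of $\rho$. With $\sigma=1-\rho-3\xi$, we require

$$\xi<\rho/4,\qquad \sigma\ge(1-\rho)/2,\qquad Z(\sigma R)>\xi,\qquad(1-4\xi)R\hat\mu(\Lambda_-)>1.$$

Put $\gamma=\zeta\xi^2/4$ and $a=\sigma(Z(\sigma R)-\xi)$. An integer $C\ge2$ will be chosen last. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the choices already made, but not on $C$ or on the graph.

*Construction.* Let $M=\nu^C$, $n=M^5$, $N=\nu n/\xi^2$ and $D=\rho N$. Table 1 lists the counties. All residents of the starred counties are initially infectious, and nobody else is.

**Table 1. Counties in the reduction.** Here $v$ ranges over the vertices, and $c$ is the colour of $v$.

| County | Population | Commuters sent |
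|---|---|---|
| $v$ | $n$ | $nM^{1-2c}$ to $v^*$; $n/M$ to each neighbour of higher colour; $nM^{2c-7}$ to $G$ |
| $v^*$ | $nM^{1-2c}$ | none |
| gateway $G$ | $\xi N$ | $\xi^2N$ to $H$ |
| firewall $F$ | $\rho N-kn$ | $n$ to $F^*$; all other residents to $H$ |
| $F^*$ | $n$ | none |
| hub $H$ | the remainder | none |

There are $K=2\nu+4$ counties and at most $3.5\nu+3$ links. Also $J\le2n=o(N)$. For large $\nu$, at least half the residents of each vertex county stay home, $n/2\le\hat n_v\le2n$, and $n\le\hat n_G\le\xi N$.

**Lemma 7.** *Suppose the graph has a vertex cover of size at most $k$, and $\Lambda_+^T\le M^6\nu^{-9}$. Then some feasible allocation has $f(\mathbf x)\le(\xi^2+o(1))N$.*

**Proof of Lemma 7.** Vaccinate all of $F$ and all of every county in the cover. This uses at most $\rho N$ doses.

Call the counties with $s_i>0$ *active*. They are $G$, $H$ and an independent set of vertex counties. Give them the weights

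$$\omega_v=\nu^{2c}M^{1-2c},\qquad\omega_G=\omega_H=\nu^8M^{-6}.$$

Since $M\ge\nu^2$, the weights do not increase along the order colour 1, colour 2, colour 3, $\{G,H\}$.

We claim that $A_{ij}\omega_j=O(\omega_i/\nu^2)$ whenever $i$ and $j$ are active and $\omega_j>\omega_i$. Such a county $j$ is a vertex, say of colour $c$. There are three cases.

- Suppose $i$ is a vertex of colour $c'>c$. The two vertices are not adjacent, so their residents meet only at $G$ or at a common neighbour of higher colour. The place $G$ contributes at most $RM^{2c+2c'-14}\le RM^{-2(c'-c)}$ to $A_{ij}$. Common higher neighbours exist only if $(c,c')=(1,2)$, and they contribute $O(M^{-2})$. Hence $A_{ij}\omega_j=O(\nu^{2c}M^{1-2c'})$, as required.
- If $i=G$, then $A_{Gj}\le RM^{2c-7}$, so $A_{Gj}\omega_j\le R\nu^6M^{-6}$.
- If $i=H$, then $A_{Hj}=0$.

There are at most $\nu$ such counties $j$, and the rows of $A$ sum to at most $R$. It follows that

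$$\sum_{j\text{ active}}A_{ij}\omega_j\le(R+O(1/\nu))\,\omega_i.$$

Moreover $b_v^t\le RM^{1-2c}\le R\omega_v/\nu^2$, and $b_G=b_H=0$.

We now show by induction on $t$ that $u_i^t\le\omega_i\Lambda_+^t$ for every active $i$. This is trivial for $t\le0$. For $t\ge1$, (1) gives

$$u_i^t\le h_i^t\le\big(R\hat\mu(\Lambda_+)+O(1/\nu)\big)\,\omega_i\Lambda_+^t\le\omega_i\Lambda_+^t,$$

because $R\hat\mu(\Lambda_+)<1$.

In particular $u_G^T,u_H^T\le1/\nu$. By (2), $f(\mathbf x)\le J+\nu n+N/\nu$. □

For an allocation $\mathbf x$, let $X=\{v:s_v<1/\nu\}$. Call $\mathbf x$ *revealing* if $X$ is a vertex cover of size less than $k+\zeta\nu$.

**Lemma 8.** *There is a constant $C_0$, independent of $C$, with the following property. Put $t^*=5\log_{\Lambda_-}M+C_0\ln\nu$, and suppose $T\ge t^*+\ln\nu$. For large $\nu$, every non-revealing allocation of at most $(\rho+\gamma)N$ doses has $f(\mathbf x)\ge aN$. Also $f(\mathbf 0)\ge aN$.*

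**Proof of Lemma 8.** Let $y^t=\min(u_F^t,u_H^t)$. The counties other than $F$ and $H$ hold $(\xi+\xi^2+o(1))N$ people, so

$$S_F^0+S_H^0\ge(1-\rho-2\xi)N.$$

All but an $o(1)$ fraction of the residents of $F$ and of $H$ are at place $H$, and $\hat n_H\le N$. Keeping only that place in (1) gives, for large $\nu$,

$$y\ge\phi(\sigma R\,\mu*y).\tag{6}$$

We next find a time at which $y=\Omega(\nu^{-2})$.

*Case 1: $S_F^0\ge n$.* This case includes $\mathbf x=\mathbf 0$. Both $A_{FF^*}$ and $s_F$ are $\Omega(1/\nu)$, while $A_{FF}$ and $A_{HF}$ are $\Omega(1)$. By (3), $u_F^1=\Omega(1/\nu)$ and $y^3=\Omega(\nu^{-2})$.

*Case 2: $S_F^0<n$.* Fewer than $(k+1+\zeta\nu/4)n$ doses are used outside $F$. Each member of $X$ takes more than $(1-1/\nu)n$ of them, so

$$|X|<k+2+\zeta\nu/4<k+\zeta\nu.$$

Since $\mathbf x$ is not revealing, some edge $vv'$, with colours $c<c'$, has $s_v,s_{v'}\ge1/\nu$. From Table 1,

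$$A_{vv^*}=\Omega(M^{1-2c}),\qquad A_{v'v}=\Omega(M^{-1}),\qquad A_{Gv'}=\Omega(M^{2c'-7}/\nu).$$

Applying (3) along the path $v^*,v,v',G$ gives

$$u_G^5=\Omega\big(\nu^{-3}M^{2(c'-c)-7}\big)=\Omega(\nu^{-3}M^{-5}).$$

County $G$ receives at most $2\nu n=2\xi^2N$ doses, so $s_G\ge1-2\xi$. Also $A_{GG}\ge(1-\xi)^2R$. Hence $u_G\ge\phi((1-4\xi)R\,\mu*u_G)$.

Lemma 4 with $\Lambda=\Lambda_-$ shows that $u_G=\Omega(1)$ by time $5\log_{\Lambda_-}M+O(\ln\nu)$. Since $A_{FG}$ and $A_{HG}$ are $\Omega(1)$, (3) gives $y=\Omega(1)$ two steps later.

In both cases, we apply Lemma 4 to (6). After $O(\ln\nu)$ further steps, $y\ge Z(\sigma R)-\xi$. For a suitable $C_0$, this holds at all times $t\ge t^*$. Since $T-t^*\to\infty$, (2) gives

$$f(\mathbf x)\ge(1-\rho-2\xi)(Z(\sigma R)-\xi)(1-o(1))N\ge aN.\qquad\square$$

We now complete the proof of Theorem 6. By (5), we can choose $C$ so large that the interval

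$$\big[\,t^*+\ln\nu,\ \log_{\Lambda_+}(M^6\nu^{-9})\,\big]$$

has length at least $\ln\nu$. Its endpoints are fixed multiples of $\ln\nu$, so we can compute an integer $T$ in it. Both lemmas then apply. The instance is $Q$-major for large $\nu$, because $f(\mathbf 0)\ge aN$ while $J$ and $K$ are $o(N)$.

If there is a cover of size at most $k$, Lemma 7 gives an allocation with

$$g(\mathbf x)/f(\mathbf 0)\ge1-(\xi^2+o(1))/a.$$

By Lemmas 3 and 8, every non-revealing allocation of at most $(\rho+\gamma)N$ doses has

$$g(\mathbf x)/f(\mathbf 0)\le1-a/(Z(\kappa R)+o(1)).$$

As $\xi\to0$, $a$ tends to $(1-\rho)Z((1-\rho)R)>0$. For small $\xi$ and large $\nu$, the first bound is therefore at least $1-\varepsilon$ and the second is at most $\theta^++\varepsilon$. If every cover has size at least $k+\zeta\nu$, no allocation is revealing. This proves the gap between (a) and (b).

Finally, suppose an algorithm has ratio $\theta'>\theta^+$. Choose $\varepsilon$ with $\theta'(1-\varepsilon)>\theta^++\varepsilon$. Whenever a cover of size at most $k$ exists, the algorithm must return a revealing allocation. Checking whether its output is revealing solves the problem of Theorem 5. □

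**Corollary 9.** *Fix the rule, $\lambda$, $\eta$, a rational $\rho\in(0,1)$ and $\rho'>\rho$. For every sufficiently small rational $\delta$, it is NP-hard to approximate MaxPeaksReduced within ratio $\rho'$ at coverage $\rho$.*

**Proof.** Use the same instances. Fix a small $\varepsilon>0$ and put $L=\lceil\delta^{-1/2}\rceil$. Consider an allocation covered by Lemma 8, and let $t_1$ be the first time at which $y\ge\varepsilon$. For small $\delta$ and $\xi$ we have $t_1\le\lceil t^*\rceil$, so $t_1+2L\le T$ for large $\nu$.

At each step $|q_F^t-q_H^t|\le\lambda n/n_F=O(1/\nu)$. Hence $|u_F^t-u_H^t|=o(1)$ for $t\le T$. At time $t_1-1$, both are at most $\varepsilon+o(1)$.

Since $R\mu_m\ge\lambda\eta(1-\delta)^{m-2}$ for $m\ge2$, (6) gives, for small $\delta$,

$$y^{t_1+L}\ge\phi\big(\sigma\varepsilon\lambda\eta(L-1)(1-\delta)^L\big)\ge1-\varepsilon.$$

For $L\le m\le2L$ and small $\delta$, we also have $\pi_m\ge(1-(1-\eta)^L)(1-\delta)^{2L}\ge1-\varepsilon$. Counting the people who are infectious at time $t_1+2L$ gives

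$$P(\mathbf x)\ge(1-4\varepsilon)(S_F^0+S_H^0).$$

Always $P\le f\le N$. A non-revealing allocation therefore reduces $P$ by at most $(1-(1-4\varepsilon)\sigma)N$. The allocation of Lemma 7 reduces it by at least $((1-4\varepsilon)(1-2\xi)-2\xi^2)N$. The quotient tends to $\rho$ as $\varepsilon,\xi\to0$, so an algorithm with ratio $\rho'$ must again return a revealing allocation. □

### Hardness when the epidemic runs to extinction

The good allocation in Lemma 7 delays the outbreak beyond the window. We now show that a slightly weaker bound holds when delay has no value.

The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-c}})$.

**Theorem 10** [13, Theorem 1]. *Under Almost-ETH, no polynomial-time algorithm, given a graph on $\nu$ vertices and $k\le\nu$, can distinguish the following cases: the graph has a $k$-clique; or every $k$ vertices induce at most $2^{-\sqrt{\log_2\nu}}\binom k2$ edges.*

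**Theorem 11.** *Assume Almost-ETH. Fix a disease, a number $Q$, and a rational $\rho\in(0,1)$ with $(1-\rho)R>1$. Consider $Q$-major instances of MaxCasesAverted with coverage $\rho$, $\Delta=1$, all $r_l=1$ and $T=\infty$. No polynomial-time algorithm has a constant ratio greater than*

$$\theta^\infty=1-\Big(1-\frac{\rho R}{R-1}\Big)\frac{Z(R)}{Z(\kappa R)}.$$

*Under the exponential rule, $\theta^\infty=\rho R/(R-1)$.*

**Proof.** We first record a form of the convexity of the herd effect (compare [3]):

$$sZ(sR)\ge Z(R)\,\frac{sR-1}{R-1}\qquad(1/R<s\le1).\tag{7}$$

For $y>1$, put $h=yZ(y)$, which increases with $y$. Then $(y-1)/h=1/\phi(h)-1/h$. The right side has derivative $h^{-2}-(2\sinh(h/2))^{-2}\ge0$. So $yZ(y)/(y-1)$ is nonincreasing, which is (7).

*Preparing the graph.* Fix a small rational $\xi>0$ and let $p=\binom k2$. We may assume that $k\ge2$ and that the edge set $\mathcal E$ has at least $p$ elements. Add isolated vertices, at most doubling $\nu$, so that $\nu$ is prime. Identify the vertices with $\mathbb F_\nu$.

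Suppose some $p$ edges touch exactly $m$ vertices. Then $m\ge k$, and a random $k$-subset of these vertices has expected density at least $k^2/(2m^2)$. In the sparse case of Theorem 10, for large $\nu$, any $p$ edges must therefore touch at least $k/\xi^2$ vertices. In particular we may assume $k\le\xi^2\nu$, since otherwise the sparse case is impossible.

Let $L=\lceil\xi\nu/k\rceil$. A *town* is a pair $(c,d)\in\mathbb F_\nu^2$, and its *list* is $c,c+d,\dots,c+(L-1)d$. For a random town, the entries of the list are uniform and pairwise independent. This has two consequences.

- A set of $k$ vertices meets at most a $2\xi$ fraction of the lists, by the union bound.
- A set of at least $k/\xi^2$ vertices misses at most a $\xi$ fraction of the lists. Indeed, the number of hits has mean at least $1/\xi$ and variance at most its mean, so Chebyshev's inequality applies.

*Construction.* Let $N$ be $\nu^6$ times the denominator of $\rho$, and let $D=\rho N$. The counties are as follows.

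- Each edge has a *relay* of $\nu^3$ people. It sends one commuter to every town whose list contains an endpoint of the edge.
- A firewall $F$ has $\rho N-(|\mathcal E|-p)\nu^3$ people. It sends one commuter to every town.
- A source has $|\mathcal E|+1$ people, who are the only initial infections. It sends one commuter to $F$ and one to each relay.
- The $\nu^2$ towns share the remaining population as equally as possible. They send no commuters.

The relays and the source hold $o(N)$ people. Each town has $\Theta(\nu^4)$ residents and $O(\nu^2)$ visitors. Thus $A_{ii}\ge(1-o(1))R$ for every town, and likewise for $F$.

*If there is a clique.* Vaccinate $F$ and all relays except those of the $p$ clique edges. This uses exactly $D$ doses. A town whose list misses the clique has only vaccinated visitors, so it is never infected. Hence $f\le(2\xi+o(1))N$.

*Other allocations.* Call a feasible allocation *revealing* if $S_F^0=0$ and the edges whose relays retain a susceptible person touch fewer than $k/\xi^2$ vertices. When $S_F^0=0$, the budget leaves at least $p$ such relays. So in the sparse case no allocation is revealing.

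Take a non-revealing allocation. If $S_F^0\ge1$, then (3) shows that $u^3>0$ in every town. If $S_F^0=0$, it shows the same for all but a $\xi$ fraction of the towns. Always $u_F^1>0$.

Let $W$ consist of $F$ and the towns so reached. It has at most $N$ residents. For large $\nu$, at least $(1-\rho-2\xi)N$ of them are susceptible.

For $i\in W$ we have $u_i\ge\phi(A_{ii}s_i\,\mu*u_i)$. Lemma 4 gives $\lim_tu_i^t\ge Z(A_{ii}s_i)$, and this is trivially true if $A_{ii}s_i\le1$. By uniform continuity of $Z$, the limit is at least $Z(s_iR)-o(1)$.

Inequality (7) also holds for $0\le s\le1/R$, where its right side is nonpositive. Summing over $W$ gives

$$f(\mathbf x)\ge\frac{Z(R)}{R-1}\sum_{i\in W}n_i(s_iR-1)-o(N)\ge\Big(Z(R)\Big(1-\frac{\rho R}{R-1}\Big)-O(\xi)\Big)N.$$

Here the constant in $O(\xi)$ depends only on $R$.

This bound applies to $\mathbf x=\mathbf 0$, so the instance is $Q$-major for small $\xi$ and large $\nu$. Together with Lemma 3, it shows that a non-revealing allocation averts at most a $\theta^\infty+O(\xi)$ fraction of the cases. The clique allocation averts a $1-O(\xi)$ fraction.

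For small $\xi$, an algorithm with ratio above $\theta^\infty$ must therefore return a revealing allocation whenever there is a clique. This contradicts Theorem 10. □

### Algorithmic approach and analysis

We consider two methods from [1].

1. **Population** allocates in proportion to county size. We round by setting $x_i=\lceil(D-K)n_i/N\rceil$, which is feasible when $D\ge K$.
2. **UnitGreedy** repeatedly gives one bundle to a county with the largest marginal gain.

### Approximation guarantees

**Theorem 12.** *Fix a disease with $R>1$, and $\rho\in(0,1)$ with $\kappa^2(1-\rho)<1$. The last condition always holds under the exponential rule. For every $\varepsilon\in(0,\rho)$ there is $Q$ such that, on every $Q$-major instance with coverage at least $\rho$ and any $T\le\infty$, Population returns $\mathbf x$ with*

$$g(\mathbf x)\ge(\theta^--\varepsilon)(f(\mathbf 0)-J)\ge(\theta^--\varepsilon)\,OPT.$$

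**Proof.** We compare the network with a single population, one generation at a time.

**Lemma 13.** *Let $\bar s>0$ satisfy $\kappa^2\bar s\le1$. Suppose $\mathbf x$ leaves at most a fraction $\bar s$ of the original susceptibles in every county. Define*

$$z_0=1,\qquad z_0'=\kappa,\qquad z_{m+1}=\phi(Rz_m),\qquad z'_{m+1}=\phi(\kappa\bar sRz_m'),\qquad c_m=z_m'/z_m.$$

*Then for every $m\ge0$ and every $T$,*

$$f(\mathbf x)-J\le\bar sc_m\,(f(\mathbf 0)-J)+B_mJ.$$

**Proof of Lemma 13.** Let $u,h,s$ refer to the allocation $\mathbf 0$, and let $u'$ refer to $\mathbf x$. Write $\mathcal By=\mathcal A(sy)$. By (1),

$$h=b+\mathcal Bu,\qquad u\ge\phi(h),\qquad u'\le\phi(\kappa b+\kappa\bar s\,\mathcal Bu').$$

We prove by induction on $m$ that

$$a_m:=\kappa\bar sc_m\le1\qquad\text{and}\qquad u'\le c_m\min(u,z_m)+e_m.\tag{8}$$

For $m=0$ we have $a_0=\kappa^2\bar s\le1$, and we must show $u'\le\kappa u$. The operator $\mathcal B$ involves only earlier times. Induction on $t$ therefore gives

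$$u'\le\phi(\kappa b+\kappa^2\bar s\,\mathcal Bu)\le\phi(\kappa h)\le\kappa\phi(h)\le\kappa u.$$

Now assume (8), and put $y=\min(h,Rz_m)$. Since $\mathcal B\min(u,z_m)\le y$,

$$u'\le\phi(a_my+e_{m+1})\le\phi(a_my)+e_{m+1}.$$

For $0<a\le1$, the quotient $\phi(ay)/\phi(y)$ is nondecreasing in $y>0$. Indeed, its logarithmic derivative is

$$\frac1y\Big(\frac{ay}{e^{ay}-1}-\frac y{e^y-1}\Big),$$

which is nonnegative because $v/(e^v-1)$ is decreasing. As $y\le Rz_m$, we obtain

$$\phi(a_my)\le\frac{\phi(a_mRz_m)}{\phi(Rz_m)}\,\phi(y)=c_{m+1}\phi(y)\le c_{m+1}\min(u,z_{m+1}).$$

Also $a_m\le1$ gives $c_{m+1}\le1$, so $a_{m+1}\le1$. This proves (8).

Substituting (8) into (2) and using (4) proves the lemma for finite $T$. The case $T=\infty$ follows by taking limits. □

For $Q\ge1/\rho$ we have $D\ge K$. Population then gives county $i$ at least $(\rho-1/Q)n_i$ doses. So for large $Q$, Lemma 13 applies with $\bar s=1-\rho+1/Q$ and yields

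$$\frac{g(\mathbf x)}{f(\mathbf 0)-J}\ge1-\bar sc_m-\frac{B_m}Q.$$

At $\bar s=1-\rho$, the quantity $1-\bar sc_m$ tends to $\theta^-$ as $m\to\infty$, and $\theta^-\ge\rho$. Choose $m$ large first. Since $c_m$ is continuous in $\bar s$, a large enough $Q$ then gives the theorem. □

**Theorem 14.** *Under the exponential rule with $\Delta=1$ and $D\le N$, UnitGreedy returns $\mathbf x$ with $g(\mathbf x)\ge(D/N)\,OPT$ on every instance.*

**Proof.** Here (1) reads $u=\phi(b+\mathcal A(su))$. By induction on time, every $u_i^t$ is nondecreasing in every $s_j$. By (2), one more dose in a county with $S_i^0\ge1$ therefore lowers $f$ by at least $\tilde u_i$. The same holds in the limit $T=\infty$.

Let $f_j$ be the value of $f-J$ after $j$ steps. While $f_j>0$, each greedy step has positive gain and so removes a susceptible person. Thus at most $N-j$ susceptibles remain. By (2), some county with $S_i^0\ge1$ has $\tilde u_i\ge f_j/(N-j)$.

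Hence $f_{j+1}\le(1-1/(N-j))f_j$. The product telescopes to $f_D\le(1-D/N)f_0$. Since $OPT\le f_0$, the theorem follows. □

## Results

Theorems 6, 12 and 14 combine as follows.

**Corollary 15.** *Let $\rho\in(0,1)$ be rational, and let the window be part of the input.*

*(a) Fix a disease with the exponential rule and $R>1$. Population approaches the ratio $\theta(\rho,R)$ on $Q$-major instances as $Q\to\infty$. If $\theta(\rho,R)<1$, every larger constant ratio is NP-hard for every $Q$.*

*(b) Under the linear rule with $R>1$ and $\kappa^2(1-\rho)<1$, the corresponding guarantee and hardness bound are $\theta^-$ and $\theta^+$. Both tend to $\theta(\rho,R)$ as $\lambda\to0$ with $R$ fixed. Both tend to $\rho$ as $\delta\to0$ with $\lambda$ fixed.*

*(c) Under the exponential rule with $\Delta=1$ and unrestricted disease parameters, UnitGreedy has ratio $\rho$, and every larger constant ratio is NP-hard.*

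Table 2 evaluates the bounds. The value $R=1.72$ gives a 70% attack rate in a well-mixed population, which is the higher of the two attack rates used in [1].

**Table 2. Thresholds for major outbreaks under the exponential rule.** Each entry is $\theta(\rho,R)$. The upper bound $\theta^\infty$ for an epidemic run to extinction is in parentheses.

| | $\rho=0.1$ | $\rho=0.2$ | $\rho=0.3$ | $\rho=0.4$ |
|---|---|---|---|---|
| $R=1.72$ | 0.21 (0.24) | 0.44 (0.48) | 0.68 (0.72) | 0.95 (0.96) |
| $R=3$ | 0.12 (0.15) | 0.25 (0.30) | 0.39 (0.45) | 0.53 (0.60) |
| $R\to\infty$ | 0.10 (0.10) | 0.20 (0.20) | 0.30 (0.30) | 0.40 (0.40) |

## Discussion

In the setting of Corollary 15(a), mobility data and polynomial computing time cannot improve on the worst-case guarantee of proportional allocation unless P = NP. Greedy methods can still do much better on particular networks, as they do in [1].

The ratio $1-1/e$ suggested by the sampled submodularity ratios in [1] cannot be a general polynomial-time guarantee wherever $\theta^+<1-1/e$, unless P = NP. This applies even to running times polynomial in $D$, since our instances have polynomial populations.

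The results also bear on the conjecture about sparse graphs. Graphs with fewer than two links per county are already as hard as any in the setting of Corollary 15(a). Sparsity cannot, however, push Population below the guarantee of Theorem 12.

Several limitations remain. For the linear rule, our two bounds are far apart when $\lambda$ is large and $R$ is moderate. The guarantee can be tightened on a given instance, because Lemma 13 uses $\kappa$ only for the vaccinated run. There one may replace $\lambda$ in the definition of $\kappa$ by the largest force of infection that occurs. If this is at most $0.05$, then $\kappa<1.03$.

Both reductions use perfect vaccines and unevenly placed initial infections. They do not cover the experimental setting of [1], in which every county starts with one infection. We have no matching algorithm for MaxPeaksReduced. Finally, the exact threshold for an epidemic run to extinction remains open at finite $R$.
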